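# Exact distribution-free tail bounds for the Bernoulli log-likelihood beyond logarithmic deviations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the largest possible value of each one-sided tail of the centered log-likelihood of $n\ge2$ independent Bernoulli variables, for all deviations $t\ge C_0\log n$. Here $C_0$ is an absolute constant that we do not compute. The maximum over the parameters equals an explicit binomial tail. When it is positive, it is attained only by equal parameters, up to relabeling the outcomes. We also find the worst two-sided tail at $t=n\epsilon$, up to a factor $1+o(1)$, for each fixed $\epsilon>0$.

**Keywords:** Concentration inequality; Log-likelihood function; Binomial tail; Extremal distribution

## 1 Introduction

Let $X_i\sim\mathrm{Ber}(p_i)$, $1\le i\le n$, be independent, with likelihood $L_n=\prod_i p_i^{X_i}(1-p_i)^{1-X_i}$. Source coding and likelihood methods for networks [2, 14] call for tail bounds on $\log L_n$ that make no assumption on the $p_i$. Two statistics have been studied, and we attach a weight function $\ell$ to each:

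- **(A)** $S_n=\sum_i(X_i-p_i)\log p_i$, with $\ell(p)=\log(1/p)$ on $(0,1)$;
- **(B)** $S_n=\log L_n-\mathbb E\log L_n$, with $\ell(p)=\log\frac{1-p}{p}$ on $(0,1/2)$.

Put $\gamma=\max_p p(1-p)\ell(p)^2$ and $\beta=\max_p p\,\ell(p)$.

Zhao [13] proved a parameter-free Bernstein inequality, and later found the right dependence on the alphabet size [14]. Ren [10, Theorems 1 and 2] obtained the best sub-gamma constants for both statistics, which give
$$\mathbb P(|S_n|\ge n\epsilon)\le2\exp\{-n(\gamma+\epsilon-\sqrt{\gamma^2+2\gamma\epsilon})\}.\tag{1}$$
That paper also gives Bennett bounds for the right tail. For (B), the varentropy method of Fradelizi, Madiman and Wang [6], as stated in [9, Lemma 2.10], applies with constant $n\gamma$. It yields
$$\mathbb P(S_n\le-n\epsilon)\le\exp\{-n(\epsilon-\gamma\log(1+\epsilon/\gamma))\}.\tag{2}$$

All of these bounds pass through the moment generating function. We ask for the supremum of the tail probability itself. The model for such a result is Hoeffding's theorem [7] that the binomial law is extremal for unweighted Bernoulli sums with a given mean. Exact bounds for other classes of sums appear in [4, 8]. These results do not cover the present problem, in which each weight is an unbounded function of its own success probability.

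Section 2 finds the supremum of each tail for $t\ge C_0\log n$. Section 3 treats the two-sided probability in (1). Section 4 compares the bounds, and Section 5 lists what remains open.

*Notation.* We set $0\log0=0$. The letters $c,C$ denote positive constants that may change from line to line, and $x\asymp y$ means $c\le x/y\le C$. An outcome is identified with its set of successes $A$, and $N=|A|$.

## 2 Binomial inequality

For $t>0$ and $1\le k\le n$, let $\xi_k^-$ be the unique root of $(k-n\xi)\ell(\xi)=t$. For $k\ge0$, let $\xi_k^+$ be the smallest root of $(n\xi-k)\ell(\xi)=t$, when a root exists. Define
$$T_n^-(t)=\max_k\mathbb P\{\mathrm{Bin}(n,\xi_k^-)\ge k\},\qquad T_n^+(t)=\max_k\mathbb P\{\mathrm{Bin}(n,\xi_k^+)\le k\},$$
with $T_n^+(t)=0$ for $t>n\beta$. Binomial tails are monotone in the success probability. Hence $T_n^-(t)$ and $T_n^+(t)$ are the maxima of $\mathbb P(S_n\le-t)$ and $\mathbb P(S_n\ge t)$ over *equal* parameters.

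**Theorem 1.** *There is an absolute constant $C_0$ such that, for both (A) and (B), all $n\ge2$ and all $t\ge C_0\log n$,*
$$\max_{p_1,\dots,p_n\in[0,1]}\mathbb P(S_n\le-t)=T_n^-(t),\qquad \max_{p_1,\dots,p_n\in[0,1]}\mathbb P(S_n\ge t)=T_n^+(t).$$
*A positive maximum is attained only when $p_1=\dots=p_n$, in case (B) up to replacing some $p_i$ by $1-p_i$.*

The proof follows the stability scheme of extremal combinatorics. We show that a competitor must have nearly equal parameters, and that nearly equal parameters lose to equal ones.

### 2.1 Reduction and tilting

Let $f=\ell^{-1}$, so that $f(w)=e^{-w}$ in (A) and $f(w)=1/(1+e^w)$ in (B). The function $g(w)=wf(w)$ attains its maximum $\beta$ at a single point $w_\beta\ge1$, and $g''(w_\beta)<0$.

In (B), relabel the outcomes so that $p_i\le1/2$. Put $w_i=\ell(p_i)$, and give weight $0$ to any summand that vanishes identically. For the left tail set $p=f$. For the right tail replace $X_i$ by $1-X_i$ and set $p=1-f$. In both cases we must bound $\mathbb P(W\ge t)$, where
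$$W=\sum_iw_i(X_i-p(w_i)),\qquad X_i\sim\mathrm{Ber}(p(w_i)).$$
Write $T$ for the relevant $T_n^\pm(t)$. Put $q=1-p$, $\theta=\log(p/q)$ and
$$K_w(z)=\log(q+pe^{zw})-zwp,\qquad J_w(z)=K_w(z)/z^2,\qquad J_w(0)=w^2pq/2.$$
Tilting by $e^{\lambda W}$ changes $p(w)$ to $r(w)=pe^{\lambda w}/(q+pe^{\lambda w})$. Direct differentiation gives
$$\partial_wK_w(\lambda)=(\lambda+\theta')(r-p)-\lambda wp',\qquad r'=(\lambda+\theta')r(1-r).\tag{3}$$
Let $(\Lambda,\epsilon_{\max})$ be $(1,\infty)$ for the left tail and $(\infty,\beta)$ for the right tail.

**Lemma 1.**

(a) *For $0\le\lambda<\Lambda$, the function $w\mapsto J_w(\lambda)$ has one critical point $a_*>0$, which is a nondegenerate maximum. It tends to $0$ as $w\to0$ or $w\to\infty$, locally uniformly in $\lambda$.*

(b) *Put $r_*=r(a_*)$. The map $\lambda\mapsto\epsilon=a_*(r_*-p(a_*))$ is a homeomorphism of $[0,\Lambda)$ onto $[0,\epsilon_{\max})$. The number $p'(a_*)-\epsilon/a_*^2$ is nonzero and has the sign of $p'$.*

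(c) *For the left tail, $a_*\to\infty$ and $1-\lambda\sim2a_*e^{-a_*}$ as $\lambda\to1$. For the right tail, $a_*-w_\beta\asymp1/\lambda$ as $\lambda\to\infty$.*

*Proof.* For (a), take $p=f$ and a real tilt $z<1$; the right tail corresponds to $z=-\lambda$. Since $pq/(r-p)=p+1/(e^{zw}-1)$, formula (3) shows that $\partial_wJ_w(z)$ is a positive smooth multiple of $\psi(w)-\phi(zw)$, where
$$\psi(w)=p+\frac1{w|\theta'|},\qquad\phi(u)=\frac1u-\frac1{e^u-1}.$$
Here $\psi=p+q/w$ in (A) and $\psi=p+1/w$ in (B). Thus $\psi'<0$, $\psi(0+)\ge2$ and $\psi(\infty)=0$. The function $\phi$ decreases from $1$ to $0$ on $\mathbb R$, with $\phi(0)=1/2$. For $z\le0$, this gives a unique zero, which is simple.

For $0<z<1$ there is no zero in $(0,2]$, because $\psi(2)>1/2$. On $[2,\infty)$, the function $w\psi(w)$ decreases to $1$, while $w\phi(zw)$ has positive derivative and limit $1/z>1$. Again there is a unique simple zero. The limits in (a) follow from $K_w''=w^2r(1-r)$.

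For the left tail, the critical equation reads
$$\frac{1-\lambda}\lambda=\bigl(a_*\psi(a_*)-1\bigr)+\frac{a_*}{e^{\lambda a_*}-1}.$$
Both terms on the right are positive. As $\lambda\to1$ we get in turn $a_*\to\infty$, $(1-\lambda)a_*\to0$, and the equivalence in (c).

For the right tail,
$$K_w(\lambda)=\lambda g(w)+\log(1-f+fe^{-\lambda w}).\tag{4}$$
The logarithm is nonpositive, and it converges to $\log(1-f)$ in $C^2$ near $w_\beta$. Hence $a_*\to w_\beta$ and $-\lambda g'(a_*)$ has a positive limit. This proves (c).

The function $\max_wK_w(\lambda)$ is strictly convex and continuously differentiable, with derivative $\epsilon$. Its range of slopes follows from (c). Finally, (3) gives $\lambda a_*(p'-\epsilon/a_*^2)=\theta'\epsilon/a_*$. This proves the sign assertion for $\lambda>0$, and it is trivial for $\lambda=0$. ∎

Given $\epsilon=t/n<\epsilon_{\max}$, take the corresponding $\lambda,a_*,r_*$. Put
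$$I=\lambda\epsilon-K_{a_*}(\lambda)=\mathrm{kl}(r_*\|p(a_*)),\qquad\Delta_i=K_{a_*}(\lambda)-K_{w_i}(\lambda)\ge0,\qquad\Delta=\sum_i\Delta_i,$$
where $\mathrm{kl}$ is the binary relative entropy. With a tilde denoting the tilted law,
$$\mathbb P(W\ge t)=e^{-nI-\Delta}\,\tilde{\mathbb E}[e^{-\lambda(W-t)};W\ge t].\tag{5}$$

To bound the last factor we use the random chain of Yehuda and Yehudayoff [12]. The use of Sperner theory for weighted sums goes back to Erdős [5].

Suppose that all weights are positive, and start with $A_0=\emptyset$. Given $A_j$, draw an independent $A'$ from $\tilde{\mathbb P}(\cdot\mid N=j+1)$, choose $i\in A'\setminus A_j$ uniformly, and set $A_{j+1}=A_j\cup\{i\}$. The involution $(A_j,A',i)\mapsto(A'\setminus\{i\},A_j\cup\{i\},i)$ shows inductively that $A_j$ has law $\tilde{\mathbb P}(\cdot\mid N=j)$.

Put $\pi(j)=\tilde{\mathbb P}(N=j)$ and $Q=\max_j\pi(j)$. For real $y$, let $\tau$ be the first $j$ with $W(A_j)\ge y$. Let
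$$Y=\frac{\pi(\tau)}Qe^{-\lambda(W(A_\tau)-y)}\in[0,1],$$
with $Y=0$ if there is no such $j$. Summing along the chain gives
$$\tilde{\mathbb E}[e^{-\lambda(W-y)};W\ge y]\le Q\Bigl(\mathbb EY+\frac1{e^{\lambda\min_iw_i}-1}\Bigr).\tag{6}$$

As a function of the success probabilities $r_i$, the maximal mass $Q$ satisfies
$$Q\le C\Bigl(\sum_i r_i(1-r_i)\Bigr)^{-1/2},\qquad|Q(\mathbf r)-Q(\mathbf s)|\le Cn^{-3/2}\|\mathbf r-\mathbf s\|_1,\tag{7}$$
the second bound for $\mathbf r,\mathbf s\in[1/4,3/4]^n$. Indeed, Fourier inversion and $|1-r+re^{iu}|\le e^{-2r(1-r)\sin^2(u/2)}$ give the first bound. On this cube they also show that the mass function $\pi^i$ of $N-X_i$ has second differences $O(n^{-3/2})$. At a mode $j$ of $\pi$, the first differences of $\pi$ change sign, and they are convex combinations of neighboring first differences of $\pi^i$. Thus $\partial\pi(j)/\partial r_i=\pi^i(j-1)-\pi^i(j)=O(n^{-3/2})$, which gives the second bound.

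### 2.2 Nearly equal weights

**Lemma 2.** *Let $\delta_1,\dots,\delta_m$ have sum $0$ and sum of squares $\sigma^2>0$. Let $A$ be a uniform $j$-set and $D=\sum_{i\in A}\delta_i$. Then $\mathbb ED^2=\sigma^2j(m-j)/(m(m-1))$, and for real $s$ and $y>0$,*
$$\mathbb Ee^{sD}\le\exp\Bigl\{\frac jm(e^{|s|\sigma}-1-|s|\sigma)\Bigr\},\qquad\mathbb P(\pm D\ge y)\le e^e\Bigl(\frac j{em}\Bigr)^{y/\sigma}.$$
*If $j/m$ stays in a compact subset of $(0,1)$, then $\mathbb P(\pm D\ge c\sigma)\ge c$.*

*Proof.* The variance is the usual one for sampling without replacement. Maclaurin's inequality gives $\mathbb Ee^{sD}\le(m^{-1}\sum_ie^{s\delta_i})^j$. The first bound follows because $\sum_i|\delta_i|^l\le\sigma^l$ for $l\ge2$. Markov's inequality with $e^{|s|\sigma}=em/j$ gives the second.

In particular $\mathbb ED^4\le C\sigma^4$. Under the last hypothesis, Hölder's inequality gives $\mathbb ED_+=\mathbb ED_-\ge c\sigma$, and the Paley–Zygmund inequality finishes the proof. ∎

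For a system of $m$ coordinates, define
$$y_j(x)=x(j-mp(x)),\qquad b_j(x)=\mathbb P\{\mathrm{Bin}(m,p(x))=j\},\qquad B_j(x)=\sum_{l\ge j}b_l(x).$$
Suppose that the weights are bounded away from $0$, with mean $\bar w$ and $\sigma^2=\sum_i(w_i-\bar w)^2\to0$. Let $a=\bar w+O(\sigma^2/m)$. We omit the argument $x$ when $x=a$.

The functions $wp$, $\log q$ and $\theta$ have bounded first and second derivatives away from $0$. Taylor's formula therefore gives, for $|A|=j$,
$$W(A)=y_j+D(A)+O(\sigma^2),\qquad\mathbb P(A)=\binom mj^{-1}b_j\,e^{D'(A)+O(\sigma^2)}.\tag{8}$$
Here $D$ and $D'$ are the sums of Lemma 2 formed from the centered $w_i$ and the centered $\theta(w_i)$. If a family $\mathcal F$ consists of a proportion $\kappa$ of the $j$-sets, then Lemma 2 and Cauchy–Schwarz yield
$$e^{-C\sigma^2}\kappa^2b_j\le\mathbb P(\mathcal F)\le e^{C\sigma^2}\sqrt\kappa\,b_j.\tag{9}$$
Unless stated otherwise, $a$ is defined by $p(a)=m^{-1}\sum_ip(w_i)$. This choice is admissible because $|p''|\le|p'|$.

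**Lemma 3.** *In this setting, let $k/m$ range over a compact subset of $(0,1)$. For each $L\ge1$ there is $\zeta\in(0,1)$ such that, for small $\sigma$,*
$$\mathbb P(W\ge y_k-v)\le B_k+b_k\min\{v/L,Lv\}\qquad\text{if }-\zeta\le v\le\min\{a-\zeta,L\}.$$
*The inequality is strict if $\sigma>0$.*

*Proof.* The case $\sigma=0$ is immediate for $\zeta\le1/L$, so let $\sigma>0$. Write $p_i=p(w_i)$ and interpolate by $p_i(s)=p(a)+s(p_i-p(a))$. Conditioning on pairs of coordinates, as in [7], gives
$$\frac d{ds}\mathbb P_s(N\ge k)=\frac sm\sum_{i<j}(p_i-p_j)^2\bigl[\mathbb P_s(N^{ij}=k-1)-\mathbb P_s(N^{ij}=k-2)\bigr],$$
where $N^{ij}=N-X_i-X_j$. Each probability in the bracket is at most $C\,\mathbb P_s(N=k)/(p(a)q(a))^2$, and $\mathbb P_s(N=k)\le Cb_k$ by (9). Also $|p_i-p_j|\le Cp(a)q(a)|w_i-w_j|$. Hence
$$\mathbb P(N\ge k)=B_k+O(\sigma^2b_k).$$

For fixed $\zeta$, the restriction on $v$ gives $y_k-v-y_{k-j}\ge cja$ for $j\ge1$. Moreover $b_{k-j}\le e^{Cja}b_k$. By (8), (9) and Lemma 2, the outcomes with $N<k$ contribute at most
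$$Cb_k\sum_{j\ge1}e^{Cja-cja/\sigma}=O(\sigma^2b_k).$$
Thus the tail is at most $B_k+C\sigma^2b_k$.

By (8), (9) and the last part of Lemma 2, there is $c_1\in(0,1)$, independent of $\zeta$, such that
$$\mathbb P(N=k,\ W\le y_k-c_1\sigma)\ge2c_1b_k.$$
Take $\zeta=c_1/(2L)$. If $v<c_1\sigma$, these outcomes are excluded, and the tail is at most $B_k-c_1b_k<B_k-L\zeta b_k$. If $v\ge c_1\sigma$, then $C\sigma^2<v/L$. ∎

### 2.3 Proof of Theorem 1

For the right tail, $S_n\le\sum_ig(w_i)\le n\beta$, and the second inequality is strict unless every $w_i=w_\beta$. This settles $t\ge n\beta$ for that tail.

If the theorem fails, there is therefore a sequence of instances with weights not all equal and
$$t/\log n\to\infty,\qquad\epsilon=t/n<\epsilon_{\max},\qquad\mathbb P(W\ge t)\ge T.\tag{10}$$
We pass to subsequences freely, and constants may depend on the sequence. We may fix the statistic and the tail, and assume one of the following:

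- **Case 1:** $\epsilon\to\epsilon_0\in[0,\epsilon_{\max})$, and so $(\lambda,a_*)\to(\lambda_0,a_0)$.
- **Case 2:** the left tail, with $\epsilon\to\infty$.
- **Case 3:** the right tail, with $\epsilon\to\beta$.

Always $t\to\infty$, so $n\to\infty$ in Cases 1 and 3. The notation of Section 2.2 refers to $m=n$ unless a block is specified. Note that $T\ge B_k(x)$ whenever $y_k(x)\ge t$. Call $x$ *aligned* if $y_k(x)=t$ for an integer $k$.

**Lemma 4.** *In Case 1 we cannot have $\sigma\to0$ and $\bar w\to a_0$. In Case 2 we cannot have $\sigma\to0$ and $y_k-t\to0$ with $k/n\in[1/4,3/4]$.*

*Proof.* Consider any $k$ with $|y_k-t|\le a+1$ in Case 1, and the given $k$ in Case 2. For $x=a+O(1/n)$, the derivative $y_k'=k-np-nxp'$ has exact order $n$ and sign opposite to $p'$. This follows from Lemma 1(b) in Case 1, and from $a\to\infty$ in Case 2. Also $B_k'(x)=kb_k(x)p'/p$, with $b_k(x)\asymp b_k$ and $|p'|/p\asymp1$. Hence $dB_k/dy_k\asymp-b_k$.

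Solving $y_k(x)=t$, we obtain for a large fixed $L$
$$T\ge B_k+b_k\min\{v/L,Lv\},\qquad v=y_k-t.$$
In Case 1, choose $k$ with $-\zeta\le v<a-\zeta$. In both cases Lemma 3 then gives $\mathbb P(W\ge t)<T$, contrary to (10). ∎

#### Case 1

*Step 1: the empirical distribution of the weights converges to the point mass at $a_0$.*

Suppose first that $t/\sqrt n\to\infty$. Apply (5) and the central limit theorem with all weights equal to $a_*$. This gives $T\ge ce^{-nI-\lambda\sqrt n}$. Since $\lambda\asymp\epsilon$, we get $\Delta\le C+\lambda\sqrt n=o(n\lambda^2)$, and Lemma 1(a) proves the claim.

Suppose next that $t=O(\sqrt n)$. Put $V=\operatorname{Var}W\le n\gamma$, and let $\bar\Phi$ be the standard normal tail. The Berry–Esseen theorem gives
$$T\ge\bar\Phi(t/\sqrt{n\gamma})-C/\sqrt n\ge c,$$
so $V\ge ct^2$ by Chebyshev's inequality. Splitting at $w_i=2\log n$ shows that the absolute third moments sum to at most $2V\log n+C$. Thus $\mathbb P(W\ge t)\le\bar\Phi(t/\sqrt V)+C\log n/\sqrt V$. Comparing the two bounds gives
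$$1-\sqrt{V/(n\gamma)}\le C(\log n)/t\to0.$$
Lemma 1(a) at $\lambda=0$ again proves the claim.

*Step 2: a saddlepoint estimate.*

We use the lattice saddlepoint integral (see [3]). Put $\chi(z)=z/(1-e^{-z})$; both $\chi$ and $\chi'$ are positive on $\mathbb R$.

The transforms $e^{K_w(z)}$ are bounded uniformly in $w\ge0$ on a strip around $\operatorname{Re}z=\lambda_0$, and they are at least $1$ at $\lambda_0$. By Cauchy's estimates, we can fix a small $u_0>0$ with the following properties on the disc $|z-\lambda_0|\le3u_0$:

- $K_w$ and $J_w$ are analytic and bounded uniformly in $w$;
- $\operatorname{Re}K_{a_0}''\ge c$;
- $\chi(xz)$ is analytic for $x$ near $a_0$.

Let $\|\cdot\|$ be the supremum norm on this disc. Fix a sufficiently small $\eta>0$. Let $\mathcal K$ be analytic and real on the real axis, and suppose that $\|\mathcal K/m-K_{a_0}\|$, $|y/m-\epsilon_0|$ and $|\nu-\lambda_0|$ are at most $2\eta$. Then $\mathcal K'(\mu)=y$ has a real root $\mu=\lambda_0+O(\eta)$. For analytic $\Gamma$, with $z=\nu+iu$,
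$$\frac1{2\pi}\int_{-u_0}^{u_0}e^{\mathcal K(z)-zy}\Gamma(z)\,du=\frac{e^{\mathcal K(\mu)-\mu y}}{\sqrt{2\pi\mathcal K''(\mu)}}\Bigl(\Gamma(\mu)+O\Bigl(\frac{\|\Gamma\|}m\Bigr)\Bigr).\tag{11}$$
To see this, note that $\operatorname{Re}\mathcal K(s+iu)\le\mathcal K(s)-cmu^2$, while $\mathcal K(s)-sy$ varies by $O(\eta^2m)$ between $\nu$ and $\mu$. The segment can therefore be moved to $\operatorname{Re}z=\mu$ with an exponentially small error. Laplace's method then gives (11), because the terms of relative order $m^{-1/2}$ are odd in $u$.

*Step 3: choice of a block.*

Fix a small $\eta'\in(0,\eta)$, with $\eta'<\lambda_0/2$ if $\lambda_0>0$, and a small interval $U$ around $a_0$. Choose them so that, for $w\in U$ and $|s-\lambda_0|\le2\eta'$,
$$\|K_w-K_{a_0}\|\le\eta,\qquad|K_w'(s)-\epsilon_0|\le\eta/2,\qquad\partial_w^2J_w(s)\le-c.$$
Let $H=\{i:w_i\in U\}$, so that $|H|\sim n$. By Lemma 1(b), $np(x)+t/x$ has derivative of exact order $n$ near $a_0$. Hence there is an aligned $x\to a_0$ with $\sum_{i\in H}(w_i-x)=O(1)$. Put
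$$\Xi=\sum_{i=1}^n\min\{(w_i-x)^2,1\}.$$
By Lemma 4, we may assume $\Xi\ge c$.

Let $m=\lceil(\log n)^{8/7}\rceil$, and cut $U$ into $O(m^{2/3})$ intervals of length at most $m^{-2/3}$. Take the leftmost interval containing at least $m$ weights, and let $G$ index its $m$ smallest weights.

For the rest of Case 1, $\sigma,a,y_k,b_k,B_k$ refer to the block $G$. Thus $\sigma^2\le m^{-1/3}\to0$. Only $l=O(m^{5/3})=o(t^2)$ indices in $H$ have $w_i<a$. By Cauchy–Schwarz,
$$|H|(a-x)\le l\,(a-x)_++\sqrt{l\Xi}+C,$$
and therefore
$$(a-x)_+=o(t\Xi/n).\tag{12}$$

For $0\le s\le1$, define
$$\mathcal K_0=nK_x,\qquad\mathcal K_1=mK_a+\sum_{i\notin G}K_{w_i},\qquad\mathcal K_s=(1-s)\mathcal K_0+s\mathcal K_1.$$
By Step 1, $\|\mathcal K_s/n-K_{a_0}\|\to0$ uniformly in $s$. The roots $\mu_s$ of $\mathcal K_s'(\mu_s)=t$ therefore tend to $\lambda_0$. They satisfy $\mu_s\asymp t/n$; when $\lambda_0=0$, this uses $\mathcal K_s'(0)=0$. Put
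$$\mathcal L_s=\frac{e^{\mathcal K_s(\mu_s)-\mu_st}}{\sqrt{2\pi\mathcal K_s''(\mu_s)}}.$$
All integrals below are over $z=\nu+iu$, $|u|\le u_0$, with $\nu=\mu_1>0$.

*Step 4: a smooth upper bound.*

Let $W_G$ be the part of $W$ indexed by $G$, and put
$$F(y)=\frac1{2\pi}\int e^{mK_a(z)-zy}\frac{\chi(az)}z\,du,\qquad\mathcal E(y)=e^{mK_a(\nu)-\nu y-c_2m}.$$
We claim that, for a small $c_2>0$,
$$\mathbb P(W_G\ge y)\le F(y)+C\mathcal E(y)\qquad\text{for every real }y.\tag{13}$$

Suppose first that $|y/m-\epsilon_0|\le\eta$. At a lattice point $y_k$, the same integral taken over $|u|\le\pi/a$ equals $B_k$, by Fourier inversion and summation of a geometric series. Hence $F(y_k)=B_k+O(\mathcal E(y_k))$. For $y_k$ within a bounded distance of $y$, the ratio $k/m$ stays away from $0$ and $1$. By (11) and the binomial local limit theorem, $-F'\asymp b_k$ between $y$ and $y_k$. Now (13) follows from Lemma 3, with $L$ large and $k$ chosen so that $-\zeta\le y_k-y<a-\zeta$.

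Suppose next that $\pm(y/m-\epsilon_0)>\eta$. Move the segment to $\operatorname{Re}z=\nu\pm\eta'$. Along the way, $mK_a(s)-sy$ decreases, by at least $m\eta\eta'/2$ in total. So the new segment and the two horizontal segments contribute $O(\mathcal E(y))$. If the pole at $0$ is crossed, then $F(y)=1+O(\mathcal E(y))$, and (13) is trivial. Otherwise $F(y)=O(\mathcal E(y))$. In that event Chernoff's bound at $\nu\pm\eta'>0$ gives $\mathbb P(W_G\ge y)=O(\mathcal E(y))$, since $\sum_{i\in G}K_{w_i}=mK_a+O(\sigma^2)$. This proves (13).

Set $x_s=x+s(a-x)$ and
$$\Psi(s)=\frac1{2\pi}\int e^{\mathcal K_s(z)-zt}\frac{\chi(x_sz)}z\,du.$$
Average (13) at $y=t-(W-W_G)$ and use $m/\log n\to\infty$. This gives the first of the bounds
$$\mathbb P(W\ge t)\le\Psi(1)+o(\mathcal L_1/n),\qquad T\ge\Psi(0)-o(\mathcal L_1/n).\tag{14}$$
The second follows from Fourier inversion at the aligned weight $x$. Its error is $O(e^{\mathcal K_0(\nu)-\nu t-cn})$, and $\mathcal K_0(\nu)-\mathcal K_1(\nu)=o(n)$.

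*Step 5: interpolation.*

Write $\mathcal K_0-\mathcal K_1=z^2d(z)$, so that $d=\sum_i(J_x-J_{w_i})+O(\sigma^2)$. For $i\in H$, expand to second order around $x$, using $\sum_H(w_i-x)=O(1)$ and $\partial_xJ_x(\mu_s)\to0$. For $i\notin H$, use Lemma 1(a) and the uniform bound on $J_w$. We obtain
$$\|d\|\le C(\Xi+1),\qquad d(\mu_s)\ge c\,\Xi-o(1).$$
Now (11), (12), $\Xi\ge c$ and $t\to\infty$ give
$$\begin{aligned}\Psi'(s)&=\frac1{2\pi}\int e^{\mathcal K_s(z)-zt}\bigl[-z\,d(z)\chi(x_sz)+(a-x)\chi'(x_sz)\bigr]du\\&\le\mathcal L_s\Bigl[-\frac{ct\Xi}n+\frac{C(\Xi+1)}n+C(a-x)_+\Bigr]\le-c'\mathcal L_s\frac{t\Xi}n.\end{aligned}$$
Since $d(\mu_s)\ge0$, we have
$$\mathcal K_s(\mu_s)-\mu_st\ge\mathcal K_1(\mu_s)-\mu_st\ge\mathcal K_1(\mu_1)-\mu_1t.$$
Thus $\mathcal L_s\ge c\mathcal L_1$. Integrating in $s$ and using (14) gives $\mathbb P(W\ge t)<T$, a contradiction.

#### Case 2

In each subcase we verify the conditions that Lemma 4 excludes.

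*Step 1: fixed $n$.*

Alignment at $k=\lfloor n/2\rfloor$ gives $T\ge(1-o(1))\binom n{\lfloor n/2\rfloor}e^{-t}$. The minimal sets of the increasing event $\{W\ge t\}$ form an antichain $\mathcal M$. Each of them has total weight at least $t$. Since $p(w)\le e^{-w}$,
$$\mathbb P(W\ge t)\le\sum_{A\in\mathcal M}\exp\Bigl(-\sum_{i\in A}w_i\Bigr).$$
By Sperner's theorem [11], an antichain has at most $\binom n{\lfloor n/2\rfloor}$ members, with equality only for a full middle layer. So $\mathcal M$ is a middle layer, say of $k$-sets, and each of its members has weight $t+o(1)$. Hence $w_i=t/k+o(1)$ for every $i$, and Lemma 4 applies.

*Step 2: a lower bound when $n\to\infty$.*

Put $\alpha=1-\lambda\sim2a_*e^{-a_*}$. On any interval where $w\to\infty$ and $\alpha w\to0$ uniformly, we have $r(w)\to1/2$. There (3) gives
$$\begin{gathered}\partial_wK_w(\lambda)=(1+o(1))we^{-w}-(\tfrac12+o(1))\alpha,\\\partial_w^2K_w(\lambda)=-(1+o(1))we^{-w}+O(\alpha^2),\qquad|r'(w)|\le\alpha+Ce^{-w}.\end{gathered}\tag{15}$$
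Let $k$ be a mode of $\mathrm{Bin}(n,r_*)$, with mass $Q_*\sim\sqrt{2/(\pi n)}$. Since $|y_k(a_*)-t|\le a_*$, the equation $y_k(x)=t$ has a root $x=a_*+O(a_*/n)$. By (15), both $n(K_{a_*}(\lambda)-K_x(\lambda))$ and $r(x)-r_*$ are $o(1/n)$. Applying (5) at the common weight $x$ and keeping only $N=k$ gives
$$T\ge(1-o(1/n))\,Q_*e^{-nI}.\tag{16}$$

*Step 3: near equality in the chain bound.*

From (5), (10) and (16), $\Delta=O(\log n)$. So all but $o(n)$ indices have $\Delta_i\le n^{-1/2}$. We also have $K_{a_*}(\lambda)\to\log2$ and
$$K_w(\lambda)\le\min\{w,\ \log(1+e^{-\alpha w})-\lambda g(w)\}.$$
Thus $\Delta_i\to0$ forces $w_i\to\infty$ and $\alpha w_i\to0$.

Apply (6) and (7) to the indices with $\Delta_i\le n^{-1/2}$, conditionally on the others. The expectation in (5) is then at most $(1+o(1))Q_*$. It follows that $\Delta\to0$, so (15) holds on an interval containing all the weights.

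By (15), $\partial_w^2K_w\le-c\alpha$ for $|w-a_*|\le1$, and $|\partial_wK_w|\ge c(\alpha+we^{-w})$ on the rest of that interval. Put $e_i=\min\{|w_i-a_*|,1\}$. Integration from $a_*$ yields
$$\Delta_i\ge c\alpha e_i^2,\qquad|r(w_i)-r_*|\le C(\alpha e_i+\Delta_i),\qquad\max_ie^{-\lambda w_i}=o(\alpha+\Delta).$$
Consequently
$$R:=\sum_i|r(w_i)-r_*|\le C(\sqrt{n\alpha\Delta}+\Delta),$$
and (7) gives $Q/Q_*\le1+CR/n=1+o(\Delta+1/n)$.

Now use (6) for all coordinates, with $y=t$. Together with (16), it gives
$$1-o(1/n)\le e^{-\Delta}\bigl(1+o(\Delta+1/n)\bigr)\bigl(\mathbb EY+o(\alpha+\Delta)\bigr).$$
Taking logarithms, we obtain
$$\Delta+\mathbb E(1-Y)=o(\alpha+1/n).\tag{17}$$
In particular, $W(A_\tau)-t\to0$ in probability.

*Step 4: the subcase $n\alpha\ge1$.*

Here (17) gives $\sum_ie_i^2\to0$. Hence $\sigma\to0$ and $a-a_*\to0$. The argument for (9) applies equally to the tilted log-odds $\theta(w)+\lambda w$. With Lemma 2, it gives
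$$\mathbb P(|W(A_j)-y_j|\ge v)\le Ce^{-cv/\sigma}\qquad(v>0).$$
If $\min_j|y_j-t|$ stayed away from $0$, summing over $j$ would contradict $W(A_\tau)-t\to0$. So $y_k-t\to0$ for some $k$. Then $k/n=r_*+o(1)\to1/2$, and Lemma 4 applies.

*Step 5: the subcase $n\alpha<1$.*

Here $R\to0$ and $\mathbb E(1-Y)=o(1/n)$. The law of each $A_j$ is thus pointwise within a factor $1+o(1)$ of the uniform law.

Newton's inequalities give $\pi(j)^2\ge(1+1/n)\pi(j-1)\pi(j+1)$. So the indices with $\pi(j)\ge(1-\frac1{4n})Q$ lie in a set $\{k,k+1\}$, where $k/n\to1/2$ by concentration of $N$. By Markov's inequality, $\mathbb P(\tau\in\{k,k+1\})\to1$.

Let $\kappa$ be the proportion of $k$-sets with $W\ge t$. Let $(A,A')$ be a uniform ordered pair of $k$-sets that differ by one exchange. Join two independent uniform $k$-sets by a uniformly chosen shortest path of exchanges. The path has at most $k$ steps and, given its length, each step is distributed as $(A,A')$. This standard path argument gives
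$$\mathbb P\{W(A)<t\le W(A')\}\ge\kappa(1-\kappa)/k.$$
On this event, $W(A\cup A')\ge t+\min_iw_i$.

The pair $(A,A\cup A')$ is a uniform nested pair. Our chain adds any given element outside $A_k$ with probability at least $(1-o(1))/n$. So the law of $(A_k,A_{k+1})$ dominates a constant multiple of the uniform law on nested pairs. On the pairs just found, $Y\le1/2$. Hence
$$\mathbb E(1-Y)\ge c\kappa(1-\kappa)/n,$$
and $\kappa(1-\kappa)\to0$.

Since $\mathbb P(\tau\le k)=\kappa+o(1)$, along a subsequence $\tau$ takes a single value with probability tending to $1$. Rename this value $k$. Then $W-t\to0$ in probability on uniform $k$-sets. The last part of Lemma 2 forces $\sigma\to0$, and (8) gives $y_k-t\to0$. Lemma 4 applies once more.

#### Case 3

We return to the variables $X_i\sim\mathrm{Ber}(f(w_i))$, so that $W(A)=\sum_ig(w_i)-\sum_{i\in A}w_i$. Accordingly, in this case we write
$$y_j(x)=ng(x)-jx,\qquad b_j(x)=\mathbb P\{\mathrm{Bin}(n,f(x))=j\},\qquad B_j(x)=\sum_{l\le j}b_l(x),$$
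and $r(w)$ denotes the tilted success probability of these variables. We have $\lambda\to\infty$, $r(w)\asymp e^{-\lambda w}$ near $w_\beta$, and $t=n(g(a_*)-a_*r_*)$. By (4),
$$\Delta_i\ge c\lambda\min\{(w_i-a_*)^2,1\}.\tag{18}$$

*Step 1: $\Delta$ is bounded.*

Take $k=\lfloor nr_*\rfloor$ and $\delta=\min\{1/n,r_*\}$. Then $0\le y_k(a_*)-t\le Cn\delta$. By Lemma 1(c), $y_k'\le-cn/\lambda$ on an interval of fixed length to the right of $a_*$. So $y_k(x)=t$ for some $x=a_*+O(\lambda\delta)$, and
$$n(K_{a_*}(\lambda)-K_x(\lambda))\le C\lambda^3r_*\to0,\qquad n|r(x)-r_*|\le C\lambda^2r_*\to0.$$
By (5) and Stirling's formula,
$$T\ge c(1+nr_*)^{-1/2}e^{-nI}.\tag{19}$$

If $nr_*\le1$, this gives $\Delta=O(1)$. Otherwise $\lambda$ and $\Delta$ are $O(\log n)$. By (18), all but $o(n)$ indices then have $|w_i-a_*|\le1/\lambda$, and hence $r(w_i)\asymp r_*$. Applying (6) and (7) to these indices bounds the expectation in (5) by $C(nr_*)^{-1/2}$. Again $\Delta=O(1)$.

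Therefore $\sum_i(w_i-a_*)^2=O(1/\lambda)$ and $\sigma\to0$.

*Step 2: the subcase $\lambda/\log n\to\infty$.*

Here $\tilde{\mathbb P}(N\ge1)\to0$. So (5) and (19) force $t\le W(\emptyset)\le t+C/\lambda$, and the tail event is $\{N=0\}$. Concavity of $g$ near $w_\beta$ gives $ng(\bar w)\ge t$. Strict concavity of $\log(1-f)$ then gives the contradiction
$$\mathbb P(W\ge t)=\prod_i(1-f(w_i))<(1-f(\bar w))^n\le T.$$

*Step 3: the subcase $\lambda=O(\log n)$.*

Take $a=\bar w=a_*+O(n^{-1/2})$, and put $v=ng(a)-\sum_ig(w_i)\asymp\sigma^2$. Then $W(A)=y_j-v-D(A)$ for $|A|=j$.

Fix $\zeta\in(0,1/2)$, to be chosen below. Let $k$ be the largest integer with $u:=y_k-t\ge-\zeta$. We have $k\ge0$ because the tail event is nonempty. Moreover,
$$\rho:=(k+1)/n\le C(r_*+n^{-1/2})\le e^{-c_3\lambda},\qquad\omega:=B_{k-1}/B_k\le C\rho.$$
For $x=a+O(\lambda/n)$, we have $y_k'(x)\asymp-n/\lambda$ and $(\log B_k)'(x)\asymp n$. Hence, for $0\le s\le1$,
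$$T\ge B_ke^{c_4\lambda s}\ \text{ if }u\ge s,\qquad T\ge B_ke^{-C_4\lambda s}\ \text{ if }u\ge-s.\tag{20}$$
The constants $c_3,c_4,C_4$ do not depend on $\zeta$. Choose $\zeta<c_3/(16C_4)$.

A set of size $l=k+j$, with $j\ge1$, lies in the tail event only if $D\le-\zeta j$. Also $b_l\le(Cen/l)^jb_k$ and $l/(en)\le\min\{j\rho,1/e\}$. By (9) and Lemma 2, these sets contribute at most
$$Cb_k\sum_{j=1}^{n-k}C^j\Bigl(\frac{k+j}{en}\Bigr)^{\zeta j/(2\sigma)-j}\le\rho\sigma^2b_k.$$
If $\kappa$ is the proportion of $k$-sets with $D\le u-v$, we conclude that
$$\mathbb P(W\ge t)\le B_ke^{C\sigma^2}\bigl[\omega+(1-\omega)\sqrt\kappa+\rho\sigma^2\bigr].$$
When $u\ge v/2$, this is less than $T$ by (20), since $\lambda\to\infty$.

Otherwise put $s=v-u$, so that $c\sigma^2\le s\le2\zeta$. On $k$-sets, $\mathbb ED^2\le\rho\sigma^2$, so Cantelli's inequality gives $\kappa\le(1+cs/\rho)^{-1}$. By (20),
$$\frac{\mathbb P(W\ge t)}T\le e^{2C_4\lambda s}\bigl[\omega+(1-\omega)(1+cs/\rho)^{-1/2}+C\rho s\bigr].$$
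The right side is eventually less than $1$ in each of three ranges:

- If $s\le\rho$, the bracket is at most $1-c's/\rho$, and $\lambda\rho\to0$.
- If $\rho\le s\le\sqrt\rho$, the bracket is at most $1-c'$, and the exponential tends to $1$.
- If $s\ge\sqrt\rho$, the product is at most $C\rho^{1/4}e^{4C_4\zeta\lambda}\to0$.

This contradicts (10) and completes the proof of Theorem 1. ∎

**Remark 1.** Some lower restriction on $t$ is necessary. In (B), take $n=3$, $t=0.003$ and $(p_1,p_2,p_3)=(0.48,0.48,0)$. Then $\mathbb P(S_3\le-t)=1-0.52^2=0.7296$. On the other hand, $\xi_1^-<1/3$ and $\xi_2^-,\xi_3^-<1/2$, so $T_3^-(t)\le19/27<0.71$.

## 3 Two-sided inequality

Let $M_n(t)=\sup_{p_1,\dots,p_n}\mathbb P(|S_n|\ge t)$. Then $M_n(n\epsilon)$ is the smallest quantity that can replace the right side of (1).

**Theorem 2.** *Consider (A) or (B). For $n\ge2$ and $t\ge C_0\log n$,*
$$T_n^-(t)\le M_n(t)\le T_n^-(t)+T_n^+(t),$$
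*and $M_n(t)=T_n^-(t)$ if also $t>n\beta$.*

*For fixed $\epsilon>0$, let $\lambda,a_*,r_*,I$ be the left-tail quantities of Section 2.1. There is $c=c(\epsilon)>0$ such that, as $n\to\infty$,*
$$M_n(n\epsilon)=(1+O(e^{-cn}))\,T_n^-(n\epsilon)\sim\frac{e^{-nI}}{(1-e^{-\lambda a_*})\sqrt{2\pi nr_*(1-r_*)}}.\tag{21}$$

*Proof.* The first assertions follow from Theorem 1.

The evaluation of $T_n^-$ follows the lattice computation of Bahadur and Ranga Rao [1]. By Lemma 1(b), there is an aligned $x=a_*+O(1/n)$. At this common weight, $\Delta\to0$ and the aligned index is $k=nr(x)+O(1)$. Then (5) and the local limit theorem show that $T_n^-(n\epsilon)$ is asymptotically at least the last expression in (21).

A maximizing common weight therefore has $\Delta=O(\log n)$, so it tends to $a_*$. Now (5) and (6) give the matching upper bound.

It remains to bound $T_n^+(n\epsilon)$ for $\epsilon\le\beta$. Let $x$ be the right-tail weight given by Lemma 1, or $x=w_\beta$ if $\epsilon=\beta$. Put $\xi=f(x)$ and $d=\epsilon/x\le\xi$. By (5), or directly if $\epsilon=\beta$,
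$$T_n^+(n\epsilon)\le e^{-n\,\mathrm{kl}(\xi-d\|\xi)}.$$
We have $\xi<1/2$. This is automatic in (B). In (A) it follows from $\psi(x)\le1<\psi(\log2)$.

For $0<s<\xi$, the second derivative $1/(y(1-y))$ of $\mathrm{kl}(y\|\xi)$ is smaller at $\xi+s$ than at $\xi-s$. Hence, with $K$ the left-tail function,
$$I\le\lambda\epsilon-K_x(\lambda)\le\mathrm{kl}(\xi+d\|\xi)<\mathrm{kl}(\xi-d\|\xi).$$
Thus $T_n^+(n\epsilon)/T_n^-(n\epsilon)$ is exponentially small. ∎

## 4 Comparison

The bounds of Theorem 1 are attained, so no parameter-free one-sided bound can improve them for $t\ge C_0\log n$.

For the size of the gain, fix $\epsilon>0$ and note that $I=\sup_{0<s<1}\{s\epsilon-\max_wK_w(s)\}$. Every Chernoff bound for the left tail that rests on a parameter-free estimate of the moment generating function is therefore at least $e^{-nI}$. By (21), it loses at least a factor of order $\sqrt n$.

The proof in [10] gives $\max_wK_w(s)\le\log(1+y)<y$, with $y=\gamma s^2/(2(1-s))$. So $I$ strictly exceeds the exponent in (1), and (1) loses a factor exponential in $n$.

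By Lemma 1(c), $I=\epsilon-\log2+o(1)$ as $\epsilon\to\infty$. The table compares the exponents for (B). Its numerical column corresponds to $\lambda=1/2$, where $a_*\approx3.011$.

| Exponent | $\epsilon\approx0.4055$ | $\epsilon\to\infty$ |
|---|---|---|
| Bernstein bound (1) | $0.104$ | $\epsilon-\sqrt{2\gamma\epsilon}+O(1)$ |
| Varentropy bound (2) | $0.118$ | $\epsilon-\gamma\log\epsilon+O(1)$ |
| Exact value $I$ | $0.121$ | $\epsilon-\log2+o(1)$ |

## 5 Conclusion

For deviations $t\ge C_0\log n$, each worst-case one-sided tail of the Bernoulli log-likelihood is exactly a binomial tail. It can be found by solving $O(n)$ scalar equations.

Several questions remain. The proof is by contradiction and gives no numerical value for $C_0$. We do not know whether $C_0\log n$ can be replaced by a constant. For $t\le n\beta$, we have not determined the two-sided supremum exactly at finite $n$. Exact extremizers for alphabets with more than two letters are also not treated here.
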